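# A short proof of the Crockett–Chernoff theorem on the direction of approach in gradient methods

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that a gradient method is used to locate a nondegenerate maximum $c$ of a smooth function of $n$ variables. Crockett and Chernoff [1, Theorem 4] showed that the errors and the gradients eventually point along the characteristic space belonging to the least characteristic value of the negative Hessian, taken relative to the metric in use. The step sizes may vary in a prescribed interval. The initial point must be near $c$, and its error must have a share in that space which is bounded away from zero. This theorem underlies their rule for choosing step sizes.

For a quadratic function the result is the convergence of the power method: the ratio of the quickly decaying part of the error to the slowly decaying part shrinks at every step. For other functions the Taylor remainder spoils this monotonicity. The usual remedy has two stages. One first confines the iterates to a cone, and then gives a limiting argument to show that the accumulated remainders die out.

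We give a proof which needs neither stage. *The square of the error is itself a quickly decaying quantity. If a suitable multiple of it is added to the numerator of the ratio and subtracted from the denominator, the ratio again shrinks by a fixed factor at every step.* This one ratio controls both the error and the gradient, and it also gives a geometric rate.

The proof occupies Appendix 1 and uses a Taylor expansion of third order, which is among the standing assumptions of [1]. The argument written out in [1] happens to need less smoothness. Appendix 2 therefore gives a short proof, without the rate, under that weaker assumption also. No result of [1] is used.

**2. Assumptions and notation.** Let $f$ have a maximum at $c$, let $l(x)$ be the column of its first partial derivatives, and let $-L$ be its Hessian at $c$, with $L$ positive definite. Except in Theorem 3 we assume that

$$l(c+e)=-Le+O(|e|^2). \tag{1}$$

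This holds, for example, if $f$ has continuous third derivatives near $c$.

Fix a positive definite symmetric matrix $B$ and put $\delta(x)=B^{-1}l(x)$. The gradient method is the iteration

$$x^{(m+1)}=x^{(m)}+h_m\,\delta(x^{(m)}). \tag{2}$$

The matrix $B^{-1}L$ is similar to $B^{-1/2}LB^{-1/2}$. It therefore has a basis of characteristic vectors $\mu_1,\dots,\mu_n$, with characteristic values

$$\lambda_1\ge\cdots\ge\lambda_r>\lambda_{r+1}=\cdots=\lambda_n>0 .$$

Any such basis may be fixed, and $r=0$ is allowed. Write $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

Let $k$ and $\bar k$ be the coordinate vectors of $x-c$ and $\delta(x)$ in this basis, and let $|\cdot|$ denote Euclidean length. By (1) there is a constant $C>0$ such that, near $c$,

$$|\bar k+\Lambda k|\le C\lambda_n|k|^2 . \tag{3}$$

Put

$$u=|(k_1,\dots,k_r)|,\qquad v=|(k_{r+1},\dots,k_n)|,\qquad R=\frac{u^2}{u^2+v^2},$$

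and form $\bar u,\bar v,\bar R$ from $\bar k$ in the same way. Values at $x^{(m)}$ are written $u_m$, $v_m$, $R(m)$, and so on. When a single step of size $h$ is considered, a superscript $+$ marks values after the step; thus $k^+=k+h\bar k$. A *ball* is a set of the form $|k|<\rho$.

**3. The direction of approach.** We consider step sizes satisfying

$$\frac{\epsilon}{\lambda_n}\le h_m\le\frac{2-\epsilon}{\lambda_1+\lambda_n}\qquad(m=0,1,2,\dots). \tag{4}$$

The result to be proved is the following.

THEOREM 1 (Crockett and Chernoff). *Given $\epsilon>0$ and $\eta>0$, there is a ball with the following property. If $x^{(0)}\ne c$ belongs to it, $R(0)<1-\eta$, and (4) holds, then*

$$x^{(m)}\to c,\qquad R(m)\to0,\qquad \bar R(m)\to0 .$$

To see what to expect, put $\gamma=1-h\lambda_n$ and neglect the remainder in (3). A step then multiplies $v$ by $\gamma$, and multiplies $u$ by something smaller. It multiplies $|k|^2$ by at most $\gamma^2$, which is also smaller than $\gamma$. The difference $\gamma-\gamma^2$ leaves room to absorb the remainder. This suggests introducing, for a small constant $g>0$,

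$$z=\frac{C}{g}\,|k|^2,\qquad Q=\frac{u+z}{v-z}. \tag{5}$$

THEOREM 2. *Assume (1). Given $\epsilon>0$, there are a number $g\in(0,1)$ and a ball $N$ with the following property. If $x^{(0)}\in N$, $v_0>z_0$, and (4) holds, then $x^{(m)}\to c$, and for every $m$ we have $v_m>z_m$ and*

$$Q_{m+1}\le(1-g)\,Q_m,\qquad R(m)\le Q_m^2,\qquad \bar R(m)\le\Big(\frac{\lambda_1}{\lambda_n}\Big)^2Q_m^2 .$$

Theorem 1 follows at once. Indeed, $R(0)<1-\eta$ means that $v_0>\sqrt\eta\,|k^{(0)}|$, and this gives $v_0>z_0$ whenever $|k^{(0)}|<g\sqrt\eta/C$. We also see that a radius proportional to $\sqrt\eta$ suffices, and that $R(m)$ and $\bar R(m)$ are $O((1-g)^{2m})$.

If no rate is wanted, it is enough that $l$ be differentiable at the single point $c$.

THEOREM 3. *Theorem 1 remains true when (1) is weakened to $l(c+e)=-Le+o(|e|)$.*

Theorem 2 is proved in Appendix 1, and Theorem 3 in Appendix 2.

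**4. Application to the step size.** In [1, §4] the unknown $\lambda_n$ is estimated by comparing successive gradients $\delta^{(m)}=\delta(x^{(m)})$. Under the hypotheses of Theorem 2 such an estimate converges geometrically. With a prime denoting transposition, put

$$\rho_m=\frac{\delta^{(m)\prime}\,\delta^{(m+1)}}{\delta^{(m)\prime}\,\delta^{(m)}} .$$

Then

$$\frac{1-\rho_m}{h_m}=\lambda_n+O\big((1-g)^m\big). \tag{6}$$

The verification is in Appendix 3.

**5. Bibliographical remarks.** The theorem, the coordinates $k$ and $\bar k$, and the spectral gap implied by (4) are due to Crockett and Chernoff. Their proof [1, Appendix 3] first establishes convergence and then derives a perturbed fractional linear recursion for $R(m)$. An induction keeps $R(m)$ away from 1. The recursion is then expanded into a sum, whose two ends are estimated separately. In Appendix 1 below, the contraction of $Q$ takes the place of this recursion, induction and sum.

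Local convergence by itself is of the type of Ostrowski's attraction theorem [2, 10.1.3]. Convergence in direction for perturbed linear recurrences goes back to Poincaré and Perron; see Borcea, Friedland and Shapiro [3]. The matrix version stated there as Theorem 4 requires convergent matrices and a simple dominant characteristic value, and neither is assumed here.

The closest recent work known to us is that of Bégout, Bolte, Mariotti and Silva [4]. They treat the gradient flow and the method with constant step, for $C^3$ functions whose Hessian at the limit has simple spectrum. Using linearization theorems such as Hartman's, they describe the limiting directions of all nearby trajectories, and they obtain rates under non-resonance conditions. That description goes beyond what is attempted here. They also report related independent work of Chen et al., which we have not seen.

The ingredients of our proof are old. The ratio $u/v$ is the tangent used in the standard analysis of the power method. Treating a nonlinear expression such as $|k|^2$ as an extra coordinate is in the spirit of Carleman's linearization [5]. The comparison of $\gamma^2$ with $\gamma$ is familiar from Koenigs's linearization of a contraction. We know of no earlier proof of Theorem 1 by the quotient (5). Appendix 2 adapts the standard invariant cone method of hyperbolic dynamics [6, §6.2], and we claim no novelty for that method.

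**Appendix 1.** *Proof of Theorem 2.* Let $h$ range over the interval in (4), which we may suppose nonempty, and put $\gamma=1-h\lambda_n$. For every $i$,

$$\gamma-(1-h\lambda_i)=h(\lambda_i-\lambda_n),\qquad \gamma+(1-h\lambda_i)=2-h(\lambda_i+\lambda_n)\ge\epsilon .$$

Hence $0<\gamma<1$, and $|1-h\lambda_i|<\gamma$ for $i\le r$. The interval is compact, so there is a $g\in(0,1)$, independent of $h$, with

$$|1-h\lambda_i|\le\gamma-g\quad(i\le r),\qquad \gamma^2\le\gamma-3g. \tag{7}$$

Let $N$ be a ball on which (3) holds and $C|k|\le g/3$, and take one step from a point of $N$. Since $h\lambda_n<1$, (3) shows that $k^+$ differs from $(I-h\Lambda)k$ by a vector of length at most $C|k|^2=gz$. In particular $|k^+|\le(\gamma+g/3)|k|$, where $(\gamma+g/3)^2\le\gamma^2+g\le\gamma-2g$. We thus have

$$u^+\le(\gamma-g)u+gz,\qquad v^+\ge\gamma v-gz,\qquad z^+\le(\gamma-2g)z. \tag{8}$$

By the third inequality the iterates remain in $N$ and converge to $c$. Adding it to the first, and subtracting it from the second, we get

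$$u^++z^+\le(\gamma-g)(u+z),\qquad v^+-z^+\ge\gamma(v-z).$$

So $v-z$ stays positive, and $Q^+\le(1-g/\gamma)Q\le(1-g)Q$.

Finally, the right side of (3) is at most $\lambda_n z$, so that

$$\bar u\le\lambda_1(u+z),\qquad \bar v\ge\lambda_n(v-z)>0. \tag{9}$$

Therefore $\sqrt R\le u/v\le Q$ and $\sqrt{\bar R}\le\bar u/\bar v\le(\lambda_1/\lambda_n)Q$. This proves Theorem 2, and with it Theorem 1. ∎

**Appendix 2.** *Proof of Theorem 3.* Choose $g$ as in (7), which involves only $\epsilon$ and the $\lambda_i$. We now have $\bar k=-\Lambda k+o(|k|)$, and hence $k^+=(I-h\Lambda)k+o(|k|)$ uniformly in $h$. Since $|1-h\lambda_i|\le1-\epsilon$ for all $i$, there is a ball $N$ on which $|k^+|\le(1-\epsilon/2)|k|$. Iterates starting in $N$ therefore converge to $c$ with decreasing $|k|$. (The same two lines prove the convergence theorem [1, Theorem 3].) We take $N$ so small that $\bar k\neq0$ at its points other than $c$.

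Fix $a>0$. Where $u<av$ we have $|k|\le(1+a)v$, so

$$u^+\le(\gamma-g)av+o(v),\qquad v^+\ge\gamma v-o(v).$$

Since $1-\gamma\ge\epsilon$, it follows that

$$(1-g)a\,v^+-u^+\ge ag(1-\gamma)v-o(v)\ge\big(ag\epsilon-o(1)\big)v .$$

Thus for each $a>0$ there is a ball $N_a\subset N$ in which, for all admissible $h$,

$$u<av\quad\text{implies}\quad u^+<(1-g)a\,v^+. \tag{10}$$

Take $a=\eta^{-1/2}$ and $x^{(0)}\in N_a$. The hypothesis on $R(0)$ gives $u_0<av_0$, so by (10) we have $u_m<av_m$ for all $m$. Moreover, if $u_m<bv_m$ for all large $m$, then $u_m<(1-g)bv_m$ for all large $m$, because the iterates eventually lie in $N_b$. Applying this to $b=a,\ (1-g)a,\ (1-g)^2a,\dots$ gives $u_m/v_m\to0$.

Since $\bar u_m\le\lambda_1u_m+o(v_m)$ and $\bar v_m\ge\lambda_nv_m-o(v_m)$, we also have $\bar u_m/\bar v_m\to0$. Hence $R(m)\to0$ and $\bar R(m)\to0$. ∎

**Appendix 3.** *Verification of (6).* Apply (3) before and after a step, and use $z^+\le z$. This gives

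$$\bar k^+-\gamma\bar k=-\Lambda(k^+-\gamma k)+O(z)=-h\Lambda(\lambda_nI-\Lambda)k+O(z)=O(u+z),$$

because $\lambda_nI-\Lambda$ annihilates the last $n-r$ coordinates. By (9) we have $|\bar k|\ge\lambda_n(v-z)$. Since all norms on $\mathbb R^n$ are equivalent,

$$|\delta^{(m+1)}-(1-h_m\lambda_n)\delta^{(m)}|=O(Q_m)\,|\delta^{(m)}| .$$

The Cauchy–Schwarz inequality now yields $\rho_m=1-h_m\lambda_n+O(Q_m)$. As $h_m\ge\epsilon/\lambda_n$ and $Q_m\le(1-g)^mQ_0$, equation (6) follows. ∎
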